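# Moment Thresholds for Learning the Structure of Polynomial Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smedira, Jayakumar, Misra, Vuffray and Lokhov showed that score matching learns the maximal coefficients of a degree-$d$ polynomial energy on $\mathbb R^n$ from $\mathrm{poly}(n)$ samples, provided the tails decay like $\exp(-s^{d-1})$. We determine how much tail decay is needed to learn from logarithmically many samples. Assume only that each coordinate has a bounded $q$-th moment. If $q>d-1$, then $M$ samples give error $O((\log n/M)^\beta)$ with $\beta=\min\{1/2,\,1-(d-1)/q\}$, and no estimator achieves a larger exponent. If $q\le d-1$, every estimator needs $n^{\Omega(1)}$ samples, even to detect a given edge of constant strength in a pairwise model. Score matching does not reach this limit: it needs $n^{\Omega(1)}$ samples for every finite $q$.

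## 1 Introduction

The conditional independences of a continuous distribution
$$p_\theta(x)=\frac{\exp H_\theta(x)}{Z_\theta},\qquad x\in\mathbb R^n,$$
with polynomial $H_\theta$ can be read off from its monomials of maximal support. Estimating their coefficients is the structure learning problem for these models.

Score matching (Hyvärinen, 2005) solves this problem without computing $Z_\theta$. Its asymptotic efficiency was studied by Koehler et al. (2022) and Pabbaraju et al. (2023). Smedira et al. (2026) proved a finite sample bound that is polynomial in $n$, and asked for information-theoretic lower bounds. They assume an $\ell_1$ bound on the coefficients at each variable and a strong bound on the tail of $\|x\|_\infty$. The tail assumption is a real restriction, since a polynomial with small coefficients can have a rarely visited well far from the origin.

In this work, we replace the tail assumption by a bound on the $q$-th moment of each coordinate and find the optimal rate. It depends on the *cross-degree* $r\le d-1$ of the family, the largest degree that remains in a monomial after one of its variables is deleted. For $n$ at least a fixed power of the sample size $M$, the picture is as follows.

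| Moments | Optimal error |
|---|---|
| $q\le r$ | constant |
| $r<q<2r$ | $(\log n/M)^{1-r/q}$, up to a factor $\log^5M$ |
| $q\ge 2r$ | $(\log n/M)^{1/2}$ |

The upper bounds hold for every family. The lower bounds hold for pairwise families, for every even $d\ge4$ and every $1\le r\le d-1$. We also show that score matching needs polynomially many samples under any finite moment assumption.

The lower bounds imitate an edge between two variables by many heavy-tailed common neighbors, each of which is rarely large. The difficulty is to realize this with a normalizable polynomial energy. The neighbors must be prevented from becoming large together, and the terms that prevent this must not reveal which variables are the neighbors. We achieve both by using large clusters of continuous variables that behave as nearly exact bits.

### 1.1 Further related work

**Graphical model learning.** For discrete models, an $\ell_1$ bound gives sample complexity logarithmic in $n$ (Klivans and Meka, 2017). Shah et al. (2021) obtain logarithmic bounds for continuous pairwise models with bounded support. For Gaussian models, Ren et al. (2015) give optimal entrywise rates. Ravikumar et al. (2011) estimate precision matrices under finite moments with a sample size polynomial in $n$.

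**Heavy tails.** The exponent $1-1/a$ is familiar from estimation with $a\in(1,2]$ moments, both for means (Devroye et al., 2016) and for regression with heavy-tailed noise (Sun et al., 2020; Tajdini et al., 2026). Those lower bounds move rare outcomes and already apply in one dimension. Our problem has rate $M^{-1/2}$ in every fixed dimension (Remark 1), so it needs a different construction. Clipping features is a standard remedy (Fan et al., 2021). Lecué and Mendelson (2017) use rare spikes to defeat $\ell_1$ minimization, as we do for score matching.

**Techniques.** Our estimator combines pseudolikelihood (Besag, 1975) with a one-step correction (van de Geer et al., 2014; Chernozhukov et al., 2018). Hiding weak confounders is an idea used by Ren et al. (2015) and Cai and Guo (2017). Moment matching follows Lepski et al. (1999), and confusing a Gaussian component with rare jumps appears in Cai and Jin (2010) and Jacod and Reiss (2014). Sly (2010) uses the phases of a gadget as bits. Pabbaraju et al. (2023) encode bits by double wells whose coefficients grow with $n$, whereas ours must stay bounded.

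## 2 Problem Formulation and Main Results

### 2.1 Exponential Families

Let $n\ge2$, and let $\mathcal K$ be a set of nonzero multi-indices, or *factors*, of degree $|k|\le d$. We write $H_\theta(x)=\sum_{k\in\mathcal K}\theta_kx^k$ and $\partial k=\{i:k_i>0\}$. The family has cross-degree at most $r$, where $r\ge1$, if
$$|k|-k_i\le r\qquad\text{for all }k\in\mathcal K,\ i\in\partial k .$$
One may always take $r=d-1$. For $A,B\ge1$ and $q>0$, let $\mathcal P_q(\mathcal K,A,B)$ be the set of models that satisfy the following.

**Condition 1.** The function $e^{H_\theta}$ is integrable, and for every $i$,
$$\sum_{k:\,i\in\partial k}|\theta_k|\le B,\qquad \mathbb E_\theta|x_i|^q\le A^q .$$

The tail condition of Smedira et al. implies $\Pr(\|x\|_\infty>s)\le2^{-(s/C_t)^{d-1}}$ for $s\ge C_t$. Integrating gives $\mathbb E\|x\|_\infty^{2d-2}\le5C_t^{2d-2}$. Their models therefore satisfy Condition 1 with $q=2d-2$ and $A=3C_t$.

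### 2.2 Structure and Minimax Error

A factor is *maximal* if its support is not strictly contained in the support of another factor. Its support is then a *maximal clique*. Let $\mathcal M$ be the set of maximal factors of $\mathcal K$. The *structure* of a model is the set of maximal cliques of $\{k:\theta_k\ne0\}$.

The minimax error $\mathcal R_q(n,M)$ is the infimum of all $\epsilon$ for which some estimator based on $M$ independent samples satisfies
$$\Pr\nolimits_\theta\Big(\max_{k\in\mathcal M}|\hat\theta_k-\theta_k|>\epsilon\Big)\le\frac14\qquad\text{for all }\theta\in\mathcal P_q(\mathcal K,A,B).$$

In the lower bounds, $d\ge4$ is even. This excludes only Gaussians, since an energy of odd degree is not normalizable. For $1\le r\le d-1$, let $\mathcal K(d,r)$ consist of the monomials $x_i^a$ with $1\le a\le d$ and $x_ix_j^a$ with $i\ne j$ and $1\le a\le r$. This family is pairwise and has cross-degree $r$.

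### 2.3 Score Matching

The estimator of Smedira et al. at vertex $i$ minimizes
$$\mathcal L_i(\theta)=\frac1M\sum_{l=1}^M\Big[\partial_i^2H_\theta(x^{(l)})+\tfrac12\big(\partial_iH_\theta(x^{(l)})\big)^2\Big]$$
subject to the $\ell_1$ constraints of Condition 1.

### 2.4 Main Results

The positive constants $c,C$ may change from line to line. They depend only on $d$ in the upper bound, and only on $d$ and $q$ elsewhere.

**Theorem 1 (Family Structure Learning).** *Let $\mathcal K$ have cross-degree at most $r$, let $q>r$, and put $\beta=\min\{1/2,1-r/q\}$. For each $\delta\in(0,1)$ there is an estimator such that, for every $\theta^*\in\mathcal P_q(\mathcal K,A,B)$, with probability at least $1-\delta$,*
$$\max_{k\in\mathcal M}|\hat\theta_k-\theta_k^*|\le C\,(BA^d)^{4d+1}\Big(\frac{\log(n/\delta)}M\Big)^{\beta}.$$

Under the assumptions of Smedira et al., squared error $\epsilon$ therefore takes $C(BC_t^d)^{8d+2}\log(n/\delta)/\epsilon$ samples. Their bound is $n^{O(d)}(dBC_t^d)^{O(d^2w)}/\epsilon^2$, where $w$ is the largest support size of a factor.

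The next two theorems show that neither the requirement $q>r$ nor the exponent $\beta$ can be improved. In both, $\mathcal K$ is any pairwise family containing $\mathcal K(d,r)$, and $A,B$ are sufficiently large constants.

**Theorem 2 (Moment Threshold).** *Let $q\le r$. If $n$ is large and $M\le n^{1/(60d)}$, then $\mathcal R_q(n,M)\ge1/4$. Moreover, every test between "$x_1$ and $x_2$ are conditionally independent given the other variables" and "the coefficient of $x_1x_2$ is $1/2$" errs with probability at least $1/3$ on some model in $\mathcal P_q(\mathcal K,A,B)$.*

**Theorem 3 (Optimality of the Rate).** *Let $M$ be large and $M^{60d}\le n\le e^{\sqrt M}$. Then*
$$\mathcal R_q(n,M)\ge\begin{cases}c\,(\log M)^{-5}\,(\log n/M)^{1-r/q},& r<q<2r,\\ c\,(\log n/M)^{1/2},& q\ge2r.\end{cases}$$

The case $q\ge2r$ is the classical Gaussian bound. At $q=4r/3$, the $\epsilon^{-2}$ dependence obtained by Smedira et al. is optimal up to logarithms.

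**Theorem 4 (Suboptimality of Score Matching).** *Let $\mathcal K$ consist of all monomials of degree at most $d$ in at most two variables, and let $q>0$. There are constants $A,B$ for which the following holds. If $N=(n-1)M$ is large and*
$$M\le c\,N^{(d-2)/q}/\log^{2d}N,$$
*then there is a product distribution in $\mathcal P_q(\mathcal K,A,B)$ under which, with probability at least $1/3$, every constrained minimizer of $\mathcal L_1$ has a two-variable coefficient of magnitude at least $B/4$.*

For $q>d-1$, score matching thus needs $n^{(d-2)/(q-d+2)-o(1)}$ samples to reach constant error, while $O(\log n)$ suffice. For $q<d-2$, it is not uniformly consistent even when $n=2$.

## 3 Curvature Analysis

This section bounds the curvature of the likelihood of a few variables restricted to a cube. Fix a set $J$ of at most $d$ variables. Let $T(y)$ list the nonconstant monomials of degree at most $d$ in $y\in\mathbb R^J$. Let $P_\eta$ have density $\exp(\langle\eta,T(y)\rangle-\Phi(\eta))$ on $[-1,1]^J$. The derivatives of $\Phi$ are cumulants of $T$, so $\|\nabla\Phi\|_\infty\le1$ and the third derivatives are bounded by $C$.

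**Lemma 1.** *Let $K\ge1$ and $\kappa=cK^{-2d}$.*

*(a) If $\|\eta\|_1\le5K$, then $\Delta^\top\nabla^2\Phi(\eta)\Delta\ge\kappa\|\Delta\|_1^2$ for all $\Delta$.*

*(b) If $\|\eta\|_1\le4K$, then $\mathrm{KL}(P_{\eta+\Delta}\|P_\eta)\ge\frac\kappa2\min\{1,\|\Delta\|_1^2\}$ for all $\Delta$.*

*Proof.* We compare with uniform measures on small cells, as Smedira et al. do. Partition the cube into cells of side $h=2/\lceil10dK\rceil$. The log-density varies by at most $1$ on each cell. By the law of total variance, $\mathrm{Var}_\eta\langle\Delta,T\rangle$ is at least $e^{-1}$ times the smallest variance of $\langle\Delta,T\rangle$ under the uniform law on a cell.

Write a cell as $y_0+h[0,1]^J$. Translation by $y_0$ has a bounded inverse on polynomials modulo constants. Scaling by $h$ multiplies each coefficient by at least $h^d$. The standard deviation on $[0,1]^J$ is a norm on this finite-dimensional space. Hence the variance is at least $ch^{2d}\|\Delta\|_1^2$, which proves (a).

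For (b), the divergence equals $\int_0^1t\,\Delta^\top\nabla^2\Phi(\eta+t\Delta)\Delta\,dt$. Apply (a) for $t\le\min\{1,1/\|\Delta\|_1\}$. ∎

## 4 Recovery of Family Structure

We now prove Theorem 1. By Jensen's inequality we may assume $q\le2r$. Put
$$a=q/r\in(1,2],\qquad\beta=1-1/a,\qquad\lambda=\log(n/\delta)/M.$$
We may assume $\lambda\le c$, since otherwise the zero estimator suffices.

Divide all variables by $2dA$. This multiplies $\theta_k$ by $(2dA)^{|k|}\ge1$, so it suffices to estimate the rescaled coefficients. We now have $\mathbb E|x_i|^q\le(2d)^{-q}$.

Fix a maximal clique $J$, and write $y=x_J$ and $z=x_{\setminus J}$. The coefficients of the factors meeting $J$ have $\ell_1$ norm at most $K=dB(2dA)^d$. The event $\mathcal W=\{y\in[-1,1]^J\}$ has probability at least $1/2$.

### 4.1 A Pilot Estimate

Write each factor meeting $J$ as $x^k=y^{k'}z^{k''}$. Then $|k''|\le r$, so Hölder's inequality gives $\mathbb E|z^{k''}|^a\le1$. Collecting terms,
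$$\sum_{k:\,\partial k\cap J\neq\emptyset}\theta_kx^k=\langle\eta_\theta(z),T(y)\rangle .$$
Given $z$ and $\mathcal W$, the law of $y$ is $P_{\eta^*(z)}$, where $\eta^*=\eta_{\theta^*}$.

Let $g_k(z)$ be $z^{k''}$ clipped to $[-\tau,\tau]$, where $\tau=\lambda^{-1/a}\ge1$. Then
$$\mathbb E|g_k|\le1,\qquad\mathbb E|g_k-z^{k''}|\le\tau^{1-a}=\lambda^\beta,\qquad\mathbb Eg_k^2\le\tau^{2-a}.\tag{1}$$
Define $\bar\eta_\theta$ like $\eta_\theta$, with $g_k$ in place of $z^{k''}$. If $k\in\mathcal K$ and $\partial k=J$, maximality implies that the $k$-th coordinates of $\eta_\theta(z)$ and $\bar\eta_\theta(z)$ both equal $\theta_k$.

The loss
$$\ell(\eta,x)=\mathbf 1_{\mathcal W}\,\big(\Phi(\eta)-\langle\eta,T(y)\rangle\big)$$
is convex in $\eta$ and $2$-Lipschitz for the $\ell_1$ norm. Let $\tilde\theta$ minimize the average of $\ell(\bar\eta_\theta(z),x)$ over the first half of the sample, among vectors indexed by the factors meeting $J$ with $\|\theta\|_1\le K$. Put $\tilde\eta=\bar\eta_{\tilde\theta}$. The following is proved in Appendix B.

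**Lemma 2.** *With probability at least $1-\delta/(2(n+1)^d)$,*
$$\mathbb E_x\big[\mathbf 1_{\mathcal W}\,\mathrm{KL}(P_{\eta^*(z)}\|P_{\tilde\eta(z)})\big]\le CK\lambda^\beta.$$

### 4.2 Correction of the Maximal Coefficients

Lemma 2 alone gives error of order $\lambda^{\beta/2}$. One Newton step squares this. Condition on a first half for which Lemma 2 holds, and let
$$\mathcal G=\mathcal W\cap\{\|\tilde\eta(z)\|_1\le4K\}.$$
By (1) and Markov's inequality, $\Pr(\mathcal G)\ge1/4$. For $k$ with $\partial k=J$, define on $\mathcal G$
$$\xi_k(x)=\Big[\nabla^2\Phi(\tilde\eta(z))^{-1}\big(T(y)-\nabla\Phi(\tilde\eta(z))\big)\Big]_k .$$
Our estimate $\hat\theta_k$ is $\tilde\theta_k$ plus the average of $\xi_k$ over the second-half samples that lie in $\mathcal G$. An empty average is zero.

By Lemma 1(a), $|\xi_k|\le C/\kappa$. Let $\Delta=\eta^*(z)-\tilde\eta(z)$, so that $\Delta_k=\theta_k^*-\tilde\theta_k$ is constant. The conditional mean of $T(y)$ is $\nabla\Phi(\tilde\eta+\Delta)$, so Taylor's theorem gives
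$$\big|\mathbb E[\xi_k\mid z,\mathcal G]-\Delta_k\big|\le C\kappa^{-1}\|\Delta\|_1^2 .$$
The left side is also at most $C/\kappa+2K\le C'/\kappa$. Lemmas 1(b) and 2 now yield
$$\big|\mathbb E[\xi_k\mid\mathcal G]-\Delta_k\big|\le\frac C\kappa\,\mathbb E\big[\min\{1,\|\Delta\|_1^2\}\mid\mathcal G\big]\le\frac{CK\lambda^\beta}{\kappa^2}.$$

At least $cM$ second-half samples lie in $\mathcal G$, except with probability $e^{-cM}$. By Hoeffding's inequality, their average is within $C\kappa^{-1}\sqrt\lambda$ of $\mathbb E[\xi_k\mid\mathcal G]$, except with total probability $\delta/(2(n+1)^d)$. We have $\sqrt\lambda\le\lambda^\beta$ and $K/\kappa^2\le CK^{4d+1}$. A union bound over at most $(n+1)^d$ factors proves Theorem 1. ∎

**Remark 1.** Polynomially many samples suffice for every $q>0$. Keep only the samples with $\|x\|_\infty\le A_n=(2n)^{1/q}A$, an event of probability at least $1/2$, and divide by $A_n$. The conditional law of $y$ is still $P_{\eta^*(z)}$, the event $\mathcal W$ always holds, and all features are bounded by $1$. The proof with $a=2$ gives error $C(BA_n^d)^{4d+1}\sqrt\lambda$.

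### 4.3 Recovery of Model Structure

The pruning procedure of Smedira et al. converts Theorem 1 into exact recovery.

**Corollary 1.** *In the setting of Theorem 1, suppose that the maximal factors of $\{k:\theta^*_k\neq0\}$ have coefficients of magnitude at least $\theta_{\min}$. Then $(C(BA^d)^{4d+1}/\theta_{\min})^{1/\beta}\log(n/\delta)$ samples recover the structure with probability at least $1-\delta$.*

*Proof.* Run $d$ rounds with fresh samples. In each round, estimate the maximal factors of the current family to within $\theta_{\min}/3$. If all estimates on a maximal clique have magnitude below $\theta_{\min}/2$, delete the factors with that support. This deletes exactly the maximal cliques outside the structure. Each newly maximal clique is strictly contained in a deleted one, so no false maximal clique survives $d$ rounds. ∎

## 5 Lower Bounds for Family Structure

This section proves Theorems 2 and 3. We first reduce them to statements about models that contain binary variables.

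### 5.1 Switch Models

Let $y=(x_1,x_2)$, $S=x_1+x_2$ and $W=x_1^d+x_2^d$. A *switch model* is a law on $\mathbb R^2\times\{0,1\}^m$ of the form
$$P(y,b)\ \propto\ e^{-W+vS^2}\prod_{j=1}^m\big(\omega_je^{u_jS}\big)^{b_j}\ \mathbf 1\Big\{\sum_{j\in I}b_j\le1\Big\},\tag{2}$$
where $0\le v\le1$, $\omega_j>0$, $u_j\in\mathbb R$ and $I\subseteq[m]$.

We replace each bit by $D$ real variables that sit together near $0$ or together near a large value $L$. Define
$$U(t)=(t^2-t)^2+(t^2-t)^{d/2},\qquad V(z)=L^2U(z/L),$$
and let $\mu$ be the law on $\mathbb R^D$ with density proportional to
$$\exp\Big(-\sum_{i=1}^DV(z_i)-\sum_{i=1}^D(z_i-\bar z)^2\Big),\qquad\bar z=\frac1D\sum_iz_i.\tag{3}$$
Since $t^2$ divides $U$, this energy has $\ell_1$ norm at most $C$ at each variable. The next lemma is proved in Appendix A.

**Lemma 3 (Clusters as Bits).** *For large $L$ and all $D\ge2$, we can write $\mu=(\mu_0+\mu_1)/2$ with probability measures $\mu_0,\mu_1$ that satisfy the following.*

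*(a) For $b\in\{0,1\}$, $\ \mathbb E_{\mu_b}|z_i|^{2q}\le C(1+bL^{2q})$.*

*(b) For $k\in\{1,r\}$ there is a function*
$$\phi_k(z)=L^{-k}\Big(\gamma_k+\frac{\gamma_k'}D\sum_iz_i^k\Big),\qquad|\gamma_k|,|\gamma'_k|\le C,$$
*such that $\mathcal E=|\phi_r-b|+|\phi_1-b|+|\phi_1-b|^2$ satisfies*
$$\log\mathbb E_{\mu_b}e^{h\mathcal E}\le C(1+h^d)/\sqrt D\qquad\text{for all }h\ge0,\ b\in\{0,1\}.$$

Let $\mathsf CP$ be the law obtained from $P$ by replacing each bit $b_j$ with an independent draw $z^j\sim\mu_{b_j}$. The channel $\mathsf C$ depends only on $d$, $L$ and $D$.

**Lemma 4 (Realization).** *Let $L$ and the integer $R$ be large, and put $D=R^{10d+6}$. Suppose that $m$, $L^q$, and all $|u_j|$ and $|\log\omega_j|$ are at most $R$. Suppose also that, for a constant $C_0$ and all $j$,*
$$\sum_j|u_j|\le2L^r,\qquad\mathbb E_Pe^{W/2}\le C_0,\qquad\mathbb E_P\big[b_je^{W/2}\big]\le C_0L^{-q}.\tag{4}$$
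*Then there is $\theta\in\mathcal P_q(\mathcal K(d,r),A,B)$ on $2+mD$ variables with $\mathrm{TV}(p_\theta,\mathsf CP)\le CR^{-2}$. Its only term containing both $x_1$ and $x_2$ is $2vx_1x_2$. Here $A,B,C$ depend only on $d,q,C_0$.*

*Proof.* Let $G=\sum_{j\in I}\phi_1(z^j)$ and
$$\Xi=\sum_j\big(u_jS\,\phi_r(z^j)+\phi_1(z^j)\log\omega_j\big)-R^4G(G-1).$$
Take $H_\theta$ to be $-W+vS^2+\Xi$ plus the exponent in (3) for each cluster. All its monomials lie in $\mathcal K(d,r)$. The contribution of $\Xi$ to the $\ell_1$ norm is at most $C\sum_j|u_j|/L^r\le C$ at $x_1$ and $x_2$. At a cluster variable it is at most $CR^5/D$.

Consider the finite measure
$$\Pi(dy,b,dz)=e^{-W+vS^2}dy\,\prod_j\mu_{b_j}(dz^j),$$
with counting measure in $b$. Up to normalization, $p_\theta$ is the $(y,z)$-marginal of $e^\Xi\Pi$. Let $\Xi_0$ be $\Xi$ with $\phi_1(z^j)$ and $\phi_r(z^j)$ replaced by $b_j$, and let $F=\{\sum_{j\in I}b_j\le1\}$. Then $\mathsf CP$ is the normalized marginal of $\mathbf 1_Fe^{\Xi_0}\Pi$. The total mass $Z$ of this last measure is at least $c$, by considering $b=0$.

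*Forbidden bit patterns.* Outside $F$ the penalty is at least $2R^4$. Since $d\ge4$,
$$\int_{F^c}e^{\Xi_0+W/2}d\Pi\le2^Re^{-2R^4}\int e^{-W/2+S^2+R^2(1+|S|)}dy\le e^{CR^3-2R^4}\le e^{-R^4}.\tag{5}$$
Together with (4), this gives
$$\int e^{\Xi_0+W/2}d\Pi\le CZ,\qquad\int b_je^{\Xi_0+W/2}d\Pi\le CL^{-q}Z.\tag{6}$$

*Fluctuations within clusters.* Expanding $G(G-1)$ around $\sum_{j\in I}b_j$ gives
$$|\Xi-\Xi_0|\le3R^5(1+|S|)\sum_j\mathcal E_j,$$
where $\mathcal E_j$ is the quantity of Lemma 3 for cluster $j$. Under $\Pi$, the clusters are independent given $(y,b)$. Since $\sqrt D=R^{5d+3}$, Lemma 3(b) gives, with $\varepsilon=CR^{-2}$,
$$\mathbb E_\Pi\big[e^{2|\Xi-\Xi_0|}\mid y,b\big]\le e^{\varepsilon(1+W)}\le1+4\varepsilon e^{W/2}.\tag{7}$$
The last step uses convexity and $\varepsilon\le1/2$. From (5)–(7),
$$\int\big|e^\Xi-\mathbf 1_Fe^{\Xi_0}\big|\,d\Pi\le C\varepsilon Z .$$
This proves integrability and the total variation bound.

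*Moments.* By Cauchy–Schwarz, Lemma 3(a) and (7),
$$\mathbb E_\Pi\big[|z^j_i|^qe^{\Xi-\Xi_0}\mid y,b\big]\le C(1+b_jL^q)e^{W/2}.$$
Integrating and using (6) gives $\mathbb E_\theta|z_i^j|^q\le C$. The same holds for $x_1$ and $x_2$, since $|x_i|^qe^{\varepsilon(1+W)}\le Ce^{W/2}$. ∎

In both proofs below, $M$ is large and $n\ge M^{60d}$. We take
$$R=\lfloor(n-2)^{1/(10d+7)}\rfloor\ge M^5.$$
Then $2+mD\le n$, and we fill the unused coordinates with independent standard Gaussians.

We will construct two priors on switch models with common $L$ and $m$, one with $v=0$ and one with a fixed $v>0$. Their $M$-sample mixtures will be within total variation $1/4$. By Lemma 4 and data processing, the corresponding polynomial mixtures are within $1/4+CM/R^2\le1/3$. Every test between them then errs with probability at least $1/3$ under one of the priors. Since the coefficient of $x_1x_2$ is $0$ or $2v$, this gives
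$$\mathcal R_q(n,M)\ge v.\tag{8}$$

### 5.2 Proof of Theorem 2

It suffices to treat $q=r$ and $M=\lfloor n^{1/(60d)}\rfloor$. Take $m=M^4$, $L=m^{1/r}$ and $I=[m]$.

For $u\sim N(0,1)$ we have
$$\mathbb Ee^{-u^2/2+uS}=2^{-1/2}e^{S^2/4},\qquad e^{-u^2/2+uS}\le e^{S^2/2}.$$
Draw $u_1,\dots,u_m$ independently from $N(0,1)$ and put $\omega_j=e^{-u_j^2/2}$. A variance bound and Markov's inequality give a realization with $\sum_ju_j^2\le3m$ and
$$\int e^{-W}\Big|\frac1m\sum_j\omega_je^{u_jS}-2^{-1/2}e^{S^2/4}\Big|\,dy\le\frac C{\sqrt m}.\tag{9}$$
Fix this realization. Under the first prior, $v=0$ and the pairs $(u_j,\omega_j)$ are assigned to the bits by a uniformly random permutation. Under the second, $v=1/4$, all $u_j=0$ and all $\omega_j=1$.

In either case the normalizer of (2) is at least $cm$. Each of the $m+1$ allowed bit patterns therefore has joint density at most $Cm^{-1}e^{-W+S^2/2}$ with $y$. Also $\sum_j|u_j|\le2m$. Thus the hypotheses of Lemma 4 hold.

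By (9), the two laws of $y$ are within $C/\sqrt m$ in total variation. Except with probability $CM^2/m$, every sample has an active bit and the $M$ active bits are distinct. On this event, the random permutation makes their labels a uniform tuple of distinct indices, independent of the $y$-samples. The same holds under the second prior, by symmetry. The mixtures are therefore within $C(M/\sqrt m+M^2/m)=o(1)$. Equation (8) completes the proof. ∎

### 5.3 Proof of Theorem 3

For $q\ge2r$, consider the $n-1$ Gaussian models $H=-\|x\|_2^2/2+vx_1x_j$, $j\ge2$. Their pairwise divergences are $O(v^2)$. Fano's inequality with $v=c\sqrt{\log n/M}$ gives the claim.

Now let $r<q<2r$. For a constant $C_1\ge1$ fixed below, put
$$\alpha=\frac{\log R}{2C_1M},\quad L=\alpha^{-1/q},\quad Q=\lceil\log M\rceil,\quad s=Q\Big\lfloor\frac{L^r}Q\Big\rfloor,\quad v=\frac{s\alpha}{16Q^5}.$$
For large $M$ we have $1/M\le\alpha\le M^{-1/2}$. Hence $L^r/2\le s\le L^r\le M$ and $s\alpha\le1$. In particular,
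$$v\ge c(\log M)^{-5}(\log n/M)^{1-r/q}.$$

*Matching the laws of $y$.* Let $a_1,\dots,a_Q$ be the zeros of the Chebyshev polynomial $T_Q$. Their Lagrange polynomials are
$$\ell_i=\frac1Q\Big(1+2\sum_{k=1}^{Q-1}T_k(a_i)T_k\Big),$$
so $|\ell_i|\le2$ on $[-1,1]$. Define
$$\rho_1=\delta_0+\frac{s\alpha}Q\sum_i\delta_{a_i},\qquad\rho_1'=\rho_1*N(0,2v),\qquad\rho_0=\rho_1+\sum_it_i\delta_{a_i},$$
where $t_i=\int\ell_i\,d(\rho_1'-\rho_1)$. By Lagrange interpolation, $\rho_0$ and $\rho_1'$ have equal moments of all orders below $Q$.

A polynomial $f$ satisfies $\mathbb Ef(u+N(0,2v))=\sum_kv^kf^{(2k)}(u)/k!$. If $\deg f\le Q$, Markov's polynomial inequality states that $\|f'\|_\infty\le Q^2\|f\|_\infty$ on $[-1,1]$. Since $\rho_1$ has mass at most $2$,
$$|t_i|\le4(e^{vQ^4}-1)\le8vQ^4=\frac{s\alpha}{2Q}.$$

Take $|I|=s$, with $u_j=a_i$ for $s/Q$ of the bits, for each $i$. Hypothesis 1 has the term $vS^2$ and weights $\omega_j=\alpha$. Hypothesis 0 has no such term, and its bits at node $a_i$ have weight $\alpha+Qt_i/s\in[\alpha/2,3\alpha/2]$. The unnormalized densities of $y$ under hypotheses 0 and 1 are
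$$e^{-W}\!\int e^{uS}d\rho_0(u)\qquad\text{and}\qquad e^{-W+vS^2}\!\int e^{uS}d\rho_1(u)=e^{-W}\!\int e^{uS}d\rho_1'(u).$$
Both lie between $e^{-W}$ and $3e^{-W+S^2+|S|}$. Since $|e^x-\sum_{k<Q}x^k/k!|\le8^{-Q}e^{8|x|}$, they differ by at most $C8^{-Q}e^{-W+8|S|+64S^2}$. The two laws of $y$ are thus within $CM^{-2}$ in total variation.

*Hiding the bits.* Form $s$ bins of $N=\lfloor R/s\rfloor$ positions each, so that $m=sN\le R$. Place one bit of $I$ in each bin, at an independent uniform position. This placement is the only randomness in each prior. All other positions have $u_j=0$ and $\omega_j=\alpha$. They are independent Bernoulli variables of mean $\alpha_0=\alpha/(1+\alpha)$.

Given $y$ and the other bits, any bit is active with probability at most $\frac32\alpha e^{|S|}$. With the density bounds above, this verifies (4). The other hypotheses of Lemma 4 are immediate. It also shows that the conditional law of a bit has $\chi^2$-divergence at most $9\alpha e^{2|S|}$ from $\mathrm{Bernoulli}(\alpha_0)$.

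The density bounds do not depend on $\alpha$. We can therefore fix $C_1$ so that, under either hypothesis, with probability at least $0.95$,
$$9\sum_{l=1}^Me^{2|S^{(l)}|}\le C_1M.\tag{10}$$
Condition on $y$-samples satisfying (10). Let $Z_j\in\{0,1\}^M$ record the values of the $j$-th bit of $I$, and let $O_j$ be the observed $M\times N$ array in bin $j$. Let $\nu$ be the law of such an array with independent $\mathrm{Bernoulli}(\alpha_0)$ entries.

Given $Z_{-j}$, the entries of $Z_j$ are independent. The likelihood ratio $\varrho$ of $Z_j$ with respect to $\mathrm{Bernoulli}(\alpha_0)^{\otimes M}$ therefore has second moment at most
$$\prod_l\big(1+9\alpha e^{2|S^{(l)}|}\big)\le e^{C_1M\alpha}=\sqrt R .$$
The likelihood ratio of $O_j$ with respect to $\nu$ is the average of $\varrho$ over its $N$ columns. Its $\chi^2$-divergence, and hence its KL divergence, is at most $\sqrt R/N$.

Given $Z_{-j}$, the array $O_j$ is independent of the other arrays. The chain rule and convexity of KL give
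$$\mathrm{KL}\big(\mathrm{Law}(O_1,\dots,O_s)\,\|\,\nu^{\otimes s}\big)\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_j\mid Z_{-j})\,\|\,\nu\big)\le\frac{2s^2}{\sqrt R}\le\frac2{\sqrt M}.$$
By Pinsker's inequality, each mixture is within $0.05+o(1)$ of the law in which the bits follow $\nu^{\otimes s}$ independently of the $y$-samples. The laws of the $y$-samples differ by at most $C/M$. The two mixtures are therefore within $0.1+o(1)$, and (8) completes the proof. ∎

## 6 A Lower Bound for Score Matching

We prove Theorem 4 by showing that one large entry of the data controls the minimizer. Put $L=N^{1/q}$ and consider the density proportional to $\exp(-V(z)-tz/L)$, with $0\le t\le L$. By the properties of $V$ in (11) below, this density is at most $Ce^{-cz^2}$ for $z\le L/2$, and at most $Ce^{-t-c(z-L)^2}$ for $z>L/2$. Its mass on $(L/2,\infty)$ is of order $e^{-t}$.

By continuity, we may choose $t=\log N+O(1)$ so that this mass is $1/N$. The $q$-th moment and the coefficients are then bounded by constants. Let $x_2,\dots,x_n$ be independent with this law, and let $x_1$ be an independent standard Gaussian.

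With probability at least $1/e-o(1)\ge1/3$, exactly one entry $\zeta=x_j^{(l)}$, with $j\ge2$, is within $\log N$ of $L$, and all other entries have magnitude at most $\log N$. Work on this event.

Let $k$ index $x_1^2x_j^{d-2}$. For every other monomial, the second derivative in $x_1$ has degree at most $d-3$ in $x_j$. Dropping the nonnegative squares, every feasible $\theta$ satisfies
$$\mathcal L_1(\theta)\ge\frac{2\theta_k\zeta^{d-2}}M-CB(\log N)^d\Big(1+\frac{\zeta^{d-3}}M\Big).$$
The polynomial
$$H=-\frac B2x_1^2x_j^{d-2}+\frac{Bx_1^{(l)}}{\zeta}\,x_1x_j^{d-1}$$
is feasible, and $\partial_1H$ vanishes at sample $l$. Its loss is at most $-B\zeta^{d-2}/M+2B^2(\log N)^{2d}$. Every minimizer therefore has
$$\hat\theta_k\le-\frac B2+\frac{CB(\log N)^d}{L}+\frac{CB^2M(\log N)^{2d}}{L^{d-2}}\le-\frac B4,$$
where the last step uses the hypothesis on $M$. ∎

## 7 Conclusion

For a family of cross-degree $r$, logarithmically many samples suffice with more than $r$ bounded moments, and the parametric rate holds with $2r$ moments. Both thresholds, and the exponent between them, are optimal already for pairwise models. Score matching does not attain logarithmic sample complexity under any finite moment assumption.

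The factor $\log^5M$ in Theorem 3 and the best power of $n$ in Theorem 2 remain open. Our hard models also have many weak edges, so Theorems 2 and 3 do not give lower bounds under the minimum-strength assumption of Corollary 1.

## Appendix A. Proof of Lemma 3

Since $t^2-t\ge-1/4$, we have $U(t)\ge\frac34(t^2-t)^2$. The potential therefore satisfies
$$\begin{gathered}V(z)=V(L-z),\qquad V(z)\ge c\,\mathrm{dist}(z,\{0,L\})^2,\qquad V(z)\ge c|z/L|^d\ \text{ for }|z|\ge2L,\\ V(z)\to\tfrac12U''(0)z^2\ \text{ locally uniformly as }L\to\infty,\qquad U''(0)>0 .\end{gathered}\tag{11}$$

*The two phases.* Give $(w,z)\in\mathbb R\times\mathbb R^D$ the density proportional to $\prod_ie^{-V(z_i)-(z_i-w)^2}$. Since
$$\sum_i(z_i-w)^2=\sum_i(z_i-\bar z)^2+D(\bar z-w)^2,$$
the law of $z$ is $\mu$. Put $b=\mathbf 1\{w>L/2\}$, which is a fair bit by symmetry, and let $\mu_b$ be the law of $z$ given $b$. Given $w$, the $z_i$ are independent. The density of $w$ is proportional to $e^{Df(w)}$, where
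$$f(w)=\log\int e^{-V(z)-(z-w)^2}dz .$$

By (11), $f(w)\le C-c\,\mathrm{dist}(w,\{0,L\})^2$. By dominated convergence, $f$ converges in $C^2$ on compact sets to a strictly concave quadratic with maximum at $0$. For large $L$ there is thus a critical point $w_0\in[-1,1]$ with
$$-(w-w_0)^2\le f(w)-f(w_0)\le-c(w-w_0)^2\qquad(w\le L/2).\tag{12}$$
The lower bound holds because $f(w)+w^2$ is convex. Also $|f(w_0)|\le C$. The mirror statements hold at $w_1=L-w_0$.

By (12), given $b=0$, the density of $(w,z_1)$ is at most
$$C\sqrt D\,e^{-c(D-1)(w-w_0)^2-(z_1-w)^2}.$$
This and symmetry prove (a).

*Small deviations.* For $k\in\{1,r\}$ let $m_k(w)=\mathbb E[(z_1/L)^k\mid w]$. When $|w-w_b|\le1$, the conditional density of $z_1$ is at most $Ce^{-V(z)-(z-w)^2}$. Since $k<d$, it follows that for such $w$,
$$\mathbb E\big[e^{|z_1/L|^k}\mid w\big]\le C,\qquad|m_k'(w)|=2\big|\mathrm{Cov}\big((z_1/L)^k,z_1\mid w\big)\big|\le C.$$
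It also follows that $|m_k(w_0)|\le CL^{-k}$ and $|m_k(w_1)-1|\le C/L$. Hence
$$\phi_k=\frac{D^{-1}\sum_i(z_i/L)^k-m_k(w_0)}{m_k(w_1)-m_k(w_0)}$$
has the stated form.

Equation (12) gives $\Pr(|w-w_b|>t\mid b)\le Ce^{-cDt^2}$. Combining this with Bernstein's inequality conditional on $w$, we obtain
$$\Pr(\mathcal E>t\mid b)\le Ce^{-cD\min\{t^2,1\}}\qquad(t>0).\tag{13}$$

*Large deviations.* We have $\mathcal E\le C+CD^{-1}\sum_i|z_i/L|^{d-1}$. Young's inequality and (11) give
$$h\mathcal E\le\frac12\sum_iV(z_i)+C\big(h+h^d/D^{d-1}\big).$$
Since $0\le\sum_i(z_i-\bar z)^2\le\sum_iz_i^2$,
$$\mathbb E_\mu e^{\frac12\sum_iV(z_i)}\le\Big(\int e^{-V/2}\Big/\int e^{-V-z^2}\Big)^D\le e^{CD}.$$
Using $\mu_b\le2\mu$ and $h\le D+h^d/D^{d-1}$, we conclude that
$$\log\mathbb E_{\mu_b}e^{h\mathcal E}\le C\big(D+h^d/D^{d-1}\big).\tag{14}$$

Taking $h=D$ gives $\Pr(\mathcal E>t\mid b)\le e^{CD-Dt}$. With (13), this yields $\Pr(\mathcal E>t\mid b)\le Ce^{-cD\min\{t,t^2\}}$. Therefore $\mathbb E_{\mu_b}e^{c_1\sqrt D\,\mathcal E}\le C$ for a constant $c_1>0$.

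For $h\le c_1\sqrt D$, Jensen's inequality gives $\log\mathbb E_{\mu_b}e^{h\mathcal E}\le Ch/\sqrt D$. For $h\ge c_1\sqrt D$ we have $D\le Ch^4/D$, so the right side of (14) is at most $C(1+h^d)/D$. These two bounds prove (b). ∎

## Appendix B. Proof of Lemma 2

We use two published inequalities, with independent random signs denoted by $\sigma$.

* **Vector contraction** (Maurer, 2016). If the functions $h_l$ are $\Lambda$-Lipschitz in the Euclidean norm, then for any class of vector-valued functions $f$,
$$\mathbb E\sup_f\sum_l\sigma_lh_l(f(x^{(l)}))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{l,i}\sigma_{li}f_i(x^{(l)}).$$
* **Concentration of suprema** (Bousquet, 2002). Suppose a separable class satisfies $|f|\le\Gamma$ and $\mathbb Ef^2\le\varsigma^2$. Let $Z=\sup_f|(\hat{\mathbb E}-\mathbb E)f|$, where $\hat{\mathbb E}$ averages $M'$ independent samples. With probability at least $1-e^{-t}$,
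$$Z\le2\,\mathbb EZ+C\big(\varsigma\sqrt{t/M'}+\Gamma t/M'\big).$$

Apply these with $M'=\lfloor M/2\rfloor$ to
$$f_\theta(x)=\ell(\bar\eta_\theta(z),x)-\ell(0,x),\qquad\|\theta\|_1\le K.$$
By (1), we may take $\Gamma=2K\tau$ and $\varsigma=2K\tau^{1-a/2}$. The dimension of $T$ is bounded in terms of $d$, so $\ell$ is $C$-Lipschitz in the Euclidean norm. Symmetrization, vector contraction and Bernstein's inequality give
$$\mathbb EZ\le CK\,\mathbb E\max_{i,k}\Big|\frac1{M'}\sum_l\sigma_{li}g_k(z^{(l)})\Big|\le CK\big(\tau^{1-a/2}\sqrt\lambda+\tau\lambda\big)=2CK\lambda^\beta .$$
Taking $t=\log(2(n+1)^d/\delta)\le CM\lambda$ gives $Z\le CK\lambda^\beta$ with the required probability.

On this event, minimality of $\tilde\theta$ and the second bound in (1) give
$$\mathbb E\,\ell(\tilde\eta,x)\le\mathbb E\,\ell(\bar\eta_{\theta^*},x)+2Z\le\mathbb E\,\ell(\eta^*,x)+2K\lambda^\beta+2Z .$$
These expectations are finite because $\mathbb E\|\eta^*\|_1\le K$. Conditioning on $z$ and $\mathcal W$ identifies $\mathbb E[\ell(\tilde\eta,x)-\ell(\eta^*,x)]$ with the expected divergence in the lemma. ∎
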